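# A short proof of the sharp adaptive risk bound for current status censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Efromovich (2022) showed that a blockwise-shrinkage estimator of a distribution function, computed from current status data, attains the Pinsker constant without knowledge of the smoothness. The lifetime and the monitoring time are independent and supported on $[0,1]$. The monitoring density, known or estimated, is bounded away from zero and has a bounded derivative. We give a short proof of this upper bound for the same estimator, over cosine Sobolev ellipsoids of any order $\alpha\ge1$. One argument covers a known and an estimated monitoring density and, for $\alpha>1$, estimation of the lifetime density by the derivative of the estimator. The only outside result used is Rosenthal's inequality.

**Keywords and phrases:** Adaptation, blockwise shrinkage, current status data, oracle inequality, Pinsker constant, plug-in estimator.

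## 1. Introduction

Under current status censoring (CSC) a lifetime $X$ is never recorded. One sees a monitoring time $Z$ and the indicator $\Delta:=I(X\le Z)$. From $n$ independent copies of $(Z,\Delta)$ we wish to recover the cumulative distribution function (cdf) $F^X$ and the density $f^X$ under the mean integrated squared error (MISE).

Rates of convergence are known for maximum likelihood [17], for its smoothed versions [12] and for adaptive series estimators [1]. Efromovich [7] found the exact asymptotic constant. In [8] he attained it with a data-driven estimator, asking only one bounded derivative of the monitoring density $f^Z$, however smooth $F^X$ may be.

That main result consists of Theorems 3.1 and 3.2 of [8], and we know of no other proof of it. The proof there occupies displays (6.1)–(6.145). It expands moments of statistics that contain a pilot estimate, sorts the terms by coinciding indices, and makes further expansions when $f^Z$ is estimated. The risk of the linear oracle is taken from [4], and the passage to the density from [5].

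We prove both theorems, with their corollary for the density, under the same assumptions and without changing the estimator. There are three steps.

1. Each Fourier estimator is a sample mean of independent terms plus an error of order $n^{-2/3}$, up to logarithms. Only about $n^{1/3}$ frequencies are used, so the squared errors add up to about $n^{-1}$. This disposes of the pilot and of the estimated density at the outset, with no counting of indices.
2. The squared norm of a block of these sample means, minus its expectation, is a martingale sum. One inequality bounds all its moments.
3. A two-line deterministic inequality compares the empirical shrinkage weight with the oracle weight.

Several ingredients have a history. Comparison with a blockwise linear oracle goes back to [10,4]; see also [2]. Separating blocks by the size of the signal relative to the threshold is standard. It appears, for example, in [6], which uses decoupling and exponential inequalities for U-statistics. Our last calculation is Pinsker's [16], in the form for derivatives considered in [5]. The cancellation in Lemma 5.1 is a series counterpart of a result of Delyon and Portier [3] for kernel estimates, and is related to [15]. The expansion of a reciprocal density and the identity (5.15) also occur in [8]. Martingale treatment of quadratic statistics is classical [13], and the symbol $\prec$ is adapted from [11]. The contribution here is a linearization that is uniform in the frequency and holds in all moments, together with the short route from it to the risk bound.

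Section 2 gives the assumption and the constant to be attained. Sections 3 and 4 state the results for the cdf and the density. Proofs are in Section 5, and Section 6 concludes. Numerical examples for the estimator can be found in [8].

Throughout, $s:=3+\lceil\ln(n+3)\rceil$, $\varphi_0:=1$, and $\varphi_j(x):=2^{1/2}\cos(\pi jx)$ for $j\ge1$. Integrals without limits are over $[0,1]$. We write $\|\cdot\|$ for the norm of $L_2[0,1]$, $|\cdot|$ for the Euclidean norm, and $o_n(1)$ for a sequence tending to zero.

## 2. Lower Bound

This section fixes the model and recalls the benchmark.

**Assumption 1.** *The variables $X$ and $Z$ are independent, continuous and supported on $[0,1]$. On this interval $f^Z$ has a bounded derivative and $f^Z\ge c_*>0$.*

Put $\theta_j:=\int F^X\varphi_j$. For real $\alpha\ge1$ and $Q>0$, let $\mathcal F(\alpha,Q)$ be the set of continuous cdfs on $[0,1]$ with
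$$\sum_{j\ge1}(\pi j)^{2\alpha}\theta_j^2\le Q.\tag{2.1}$$
Let $\beta=0$ refer to the cdf and $\beta=1$ to the density. The coefficient of difficulty and the nonparametric Fisher information are
$$d:=\int\frac{F^X(1-F^X)}{f^Z},\qquad \mathcal J(\alpha,Q,d,\beta):=\frac{M_\beta}{d},\tag{2.2}$$
where
$$M_\beta:=[Q(2\alpha+1)]^{-\frac{2\beta+1}{2(\alpha-\beta)}}\,(2\beta+1)^{\frac{2\alpha+1}{2(\alpha-\beta)}}\,\frac{\pi(\alpha+\beta+1)}{\alpha-\beta}.\tag{2.3}$$

The lower bound of [7] is restated as Theorem 2.1 of [8]. For $\alpha\ge2$ it says that the MISE of a cdf estimator, multiplied by $[n\mathcal J(\alpha,Q,d,0)]^{2\alpha/(2\alpha+1)}$, has local minimax value at least $1+o_n(1)$. This holds even when $\alpha$, $Q$ and $f^Z$ are known, and there is a companion bound for the density. These lower bounds explain the word "sharp". They are neither used nor reproved here.

**Remark 2.1.** We correct three apparent misprints in [8].

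(i) The sum in (2.1) is printed there with upper limit $n$, although the proofs use the infinite sum.

(ii) In the upper bounds the last argument of $\mathcal J$ is printed as $\beta+1$. We follow the definition of $\mathcal J$ and the lower bound, which use $\beta$.

(iii) Formula (2.5) of [8] raises $M_\beta$ to the power $\alpha/(\alpha-\beta)$. For the cdf this power is $1$. For the density with $\alpha\ge2$, omitting it only strengthens the upper bound. Indeed, a nonempty class has $Q\ge\pi^{2\alpha-2}\|f^X\|^2\ge\pi^{2\alpha-2}$, so that
$$M_1\le\frac{3(\alpha+2)}{\pi^2(\alpha-1)}\Big(\frac35\Big)^{3/(2\alpha-2)}<1 .$$

## 3. CDF Estimator

We recall the estimator of [8], beginning with a known $f^Z$. The pilot estimates are
$$\check\theta_i:=\frac1n\sum_{l=1}^n\frac{\Delta_l\varphi_i(Z_l)}{f^Z(Z_l)},\qquad \check F_{-j}:=\sum_{0\le i\le s,\ i\ne j}\check\theta_i\varphi_i,\tag{3.1}$$
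and the Fourier estimator is
$$\hat\theta_j:=\frac1n\sum_{l=1}^nU_{lj},\qquad U_{lj}:=\frac{(\Delta_l-\check F_{-j}(Z_l))\varphi_j(Z_l)}{f^Z(Z_l)}.\tag{3.2}$$

Let $b_k:=\lfloor s(1+1/\ln s)^k\rfloor$. For $k\ge1$ the block $B_k:=\{b_{k-1}+1,\dots,b_k\}$ has length $L_k$, and $r_n$ is the largest $r$ with $b_r\le n^{1/3}\ln(s)/4$. (In [8] the integer part is printed around $1+1/\ln s$, which would leave the blocks empty.) Set
$$\widetilde\Theta_k:=\frac{2}{L_kn(n-1)}\sum_{l<l'}\sum_{j\in B_k}U_{lj}U_{l'j},\qquad \widehat\Theta_k:=\frac1{L_k}\sum_{j\in B_k}\hat\theta_j^2,$$
$$\tilde d:=\min\Big(3s,\ \frac1n\sum_{l=1}^n\frac{\check F_{-s}(Z_l)(1-\check F_{-s}(Z_l))}{[f^Z(Z_l)]^2}\Big).$$
The cdf estimator is
$$\begin{aligned}\widetilde F^X(x,f^Z):={}&\sum_{j=0}^s\hat\theta_jI\Big(\hat\theta_j^2>\frac{2\tilde ds}{n}\Big)\varphi_j(x)\\&+\sum_{k=1}^{r_n}\min\Big(1,\frac{\widetilde\Theta_k}{\widehat\Theta_k}\Big)I\Big(\widetilde\Theta_k>\frac{10}{sn}\Big)\sum_{j\in B_k}\hat\theta_j\varphi_j(x).\end{aligned}\tag{3.3}$$

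**Theorem 3.1 (Known Monitoring Density).** *Under Assumption 1, for every $\alpha\ge1$ and $Q>0$,*
$$\sup_{F^X\in\mathcal F(\alpha,Q)}[n\mathcal J(\alpha,Q,d,0)]^{2\alpha/(2\alpha+1)}\ \mathbb E\|\widetilde F^X(\cdot,f^Z)-F^X\|^2\le1+o_n(1).\tag{3.4}$$

An unknown $f^Z$ is replaced everywhere above, including in the pilot, by
$$\bar f^Z:=\max(\gamma_n,\check f^Z),\qquad \check f^Z(z):=\frac1n\sum_{i=0}^{J}\sum_{l=1}^n\varphi_i(Z_l)\varphi_i(z).\tag{3.5}$$
Here $J:=\lfloor n^{1/3}\ln(s)/2\rfloor$ and $\gamma_n:=1/(3\ln s)$. All statistics are computed from the same sample.

**Theorem 3.2 (Estimated Monitoring Density).** *Under Assumption 1, for every $\alpha\ge1$ and $Q>0$, inequality (3.4) remains true with $\widetilde F^X(\cdot,\bar f^Z)$ in place of $\widetilde F^X(\cdot,f^Z)$.*

The two theorems can share a proof for the following reason. To first order, $\hat\theta_j-\theta_j$ is the centered sample mean of $(\Delta-G(Z))\varphi_j(Z)/f^Z(Z)$. When $f^Z$ is known, $G$ is a partial Fourier sum of $F^X$. When $f^Z$ is estimated, $G$ is $F^X$ itself. For $j>s$ the two choices give variances within $O(s^{-2}n^{-1})$ of each other, which is of smaller order than the threshold $10s^{-1}n^{-1}$.

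## 4. Density Estimation

Let $\tilde f^X$ be the derivative of either $\widetilde F^X(\cdot,f^Z)$ or $\widetilde F^X(\cdot,\bar f^Z)$. The next statement contains Corollary 4.1 of [8], where $\alpha\ge2$. It follows from the same block inequality as the two theorems.

**Corollary 4.1 (Derivative of the CDF Estimator).** *Under Assumption 1, for every $\alpha>1$ and $Q>0$,*
$$\sup_{F^X\in\mathcal F(\alpha,Q)}[n\mathcal J(\alpha,Q,d,1)]^{2(\alpha-1)/(2\alpha+1)}\ \mathbb E\|\tilde f^X-f^X\|^2\le1+o_n(1).\tag{4.1}$$

**Remark 4.1.** Theorem 4.1 of [8] asserts the density bound for a second estimator, which shrinks the cosine coefficients $\zeta_j$ of $f^X$. We make no claim about that estimator, because (2.1) does not place the $\zeta_j$ in an ellipsoid of order $\alpha-1$. For example, $F^X(x)=(1-\cos\pi x)/2$ satisfies (2.1) for every $\alpha$ with a suitable $Q$. Yet $\zeta_j=2^{1/2}/(1-j^2)$ for even $j\ge2$, so $\sum j^{2\alpha-2}\zeta_j^2=\infty$ when $\alpha\ge3$.

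## 5. Proofs

Write $F:=F^X$ and $h:=f^Z$. Let $(\hat h,\chi):=(h,0)$ if the monitoring density is known, and $(\hat h,\chi):=(\bar f^Z,1)$ if it is estimated. Constants $C$ depend only on $\alpha$, $Q$, $c_*$ and a bound for $\|h'\|$. All statements hold for large $n$, uniformly in $F\in\mathcal F(\alpha,Q)$ and in all indices.

With $N:=b_{r_n}$, the definitions give
$$\begin{gathered}n^{1/3}\le J\le sn^{1/3},\qquad 2N\le J,\qquad Nn^{-1/3}\to\infty,\qquad r_n\le Cs^2,\\ b_k\le sL_k,\qquad j\le b_k\le(1+1/\ln s)\,j\quad\text{for } j\in B_k.\end{gathered}\tag{5.1}$$

For a function $u$ on $[0,1]$ put $u_i:=\int u\varphi_i$ and $\|u\|_H:=\|u\|_\infty+\|u'\|$. This norm is submultiplicative. Integration by parts and Parseval's identity for the sine basis give
$$\|u'\|^2=\sum_{i\ge1}(\pi i)^2u_i^2,\tag{5.2}$$
and a continuous $u$ is absolutely continuous when the series converges. Let $F_{-j}:=\sum_{0\le i\le s,\,i\ne j}\theta_i\varphi_i$. By (2.1) and Assumption 1, the $H$-norms of $F$, $F_{-j}$, $h$ and $1/h$ are at most $C$, and $\|F-F_{-j}\|^2\le Cs^{-2}$ for $j>s$. Also $1/C\le d\le C$, where the lower bound follows from
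$$\tfrac16=\int F(1-F)F'\le\|F(1-F)\|\,\|F'\|\le Cd^{1/2}.$$

For a random $Y$ and a nonrandom $a\ge0$, write $Y\prec a$, or $Y=O_\prec(a)$, if there is a constant $K$ such that
$$(\mathbb E|Y|^p)^{1/p}\le C_ps^Ka\quad\text{for every }p\ge1 .$$
By Minkowski's inequality such bounds can be summed over an index. By Hölder's inequality a fixed number of them can be multiplied. *Neither operation requires independence.* Note that $r_n\prec1$, $1/\gamma_n\prec1$ and $L_k\le J\prec n^{1/3}$.

Rosenthal's inequality [14, Theorem 2.12] states that for martingale differences $D_1,\dots,D_n$ and $p\ge2$,
$$\mathbb E\Big|\sum_lD_l\Big|^p\le C_p\Big[\mathbb E\Big(\sum_l\mathbb E_{l-1}D_l^2\Big)^{p/2}+\sum_l\mathbb E|D_l|^p\Big],\tag{5.3}$$
where $\mathbb E_{l-1}$ is conditional expectation given the past.

Let $P_nu:=n^{-1}\sum_lu(Z_l,\Delta_l)$. Let $Pu$ be the integral of $u$ against the law of $(Z,\Delta)$, with the sample held fixed if $u$ is random, and put $\nu:=P_n-P$. By (5.3),
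$$\nu(u)\prec n^{-1/2}\|u\|_\infty\quad\text{for nonrandom }u.\tag{5.4}$$

The first lemma shows what division by $\hat h$ does to a sample mean.

**Lemma 5.1.** *Let $g(z,\delta)$ be nonrandom, let $\bar g(z):=\mathbb E\{g(Z,\Delta)\mid Z=z\}$, and suppose that $\|g\|_\infty+\|\bar g\|_H\prec1$. Then, for $0\le j\le N$,*
$$P_n\Big(\frac{g\varphi_j}{\hat h}\Big)=\int\bar g\varphi_j+\nu\Big(\frac{(g-\chi\bar g)\varphi_j}{h}\Big)+O_\prec(n^{-2/3}).\tag{5.5}$$
*Moreover, $\|1/\hat h-1/h\|_\infty\prec n^{-1/6}$.*

**Proof of Lemma 5.1.** For $\chi=0$ both errors vanish, so let $\chi=1$. Put $u^>:=\sum_{i>J}u_i\varphi_i$. For $i>J$, the $i$th coefficient of $u\varphi_j$ is $2^{-1/2}(u_{i-j}+u_{i+j})$, or $u_i$ if $j=0$. Since $i-j>J/2$, relation (5.2) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\|(u\varphi_j)^>\|&\le C\Big(\sum_{i>J/2}u_i^2\Big)^{1/2}\le C\|u'\|n^{-1/3},\\ \|(u\varphi_j)^>\|_\infty&\le C\sum_{i>J/2}|u_i|\le C\|u'\|n^{-1/6}.\end{aligned}\tag{5.6}$$

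The error of the projection density estimate is
$$e:=\check f^Z-h=\sum_{i\le J}\nu(\varphi_i)\varphi_i-h^>.$$
By (5.4) and (5.6), $\|e\|^2\prec n^{-2/3}$ and $\|e\|_\infty\prec n^{-1/6}$. For any bounded function $u$ of $(z,\delta)$, random or not, linearity gives
$$\nu(ue)=\sum_{i\le J}\nu(\varphi_i)\,\nu(u\varphi_i)-\nu(uh^>).\tag{5.7}$$
For nonrandom $u$ it follows that
$$\nu(ue)\prec(Jn^{-1}+n^{-1/2}n^{-1/6})\|u\|_\infty\prec n^{-2/3}\|u\|_\infty.\tag{5.8}$$
Now take $u=e$ in (5.7) and apply (5.8) to its right side. This gives $\nu(e^2)\prec(Jn^{-1/2}+n^{-1/6})n^{-2/3}$, and hence
$$P_ne^2=\int e^2h+\nu(e^2)\prec n^{-2/3}.\tag{5.9}$$

We have $\hat h=\max(\gamma_n,h+e)$ and $\gamma_n\le c_*/2$. Thus $|1/\hat h-1/h|\le|e|/(c_*\gamma_n)$, which proves the last assertion of the lemma. We also have, pointwise,
$$\Big|\frac1{\hat h}-\frac1h+\frac e{h^2}\Big|\le\frac{Ce^2}{\gamma_n}.$$
Indeed, where $|e|\le c_*/2$ the left side equals $e^2/(h^2\hat h)$. Elsewhere each of its three terms is at most $Ce^2/\gamma_n$ in absolute value. Combining this bound with (5.9) and (5.8), we get
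$$P_n\Big(\frac{g\varphi_j}{\hat h}\Big)=P_n\Big(\frac{g\varphi_j}{h}\Big)-\int qe+O_\prec(n^{-2/3}),\qquad q:=\frac{\bar g\varphi_j}{h}.$$
Finally, (5.4) and (5.6), the latter with $u=\bar g/h$, yield
$$\int qe=\nu(q)-\nu(q^>)-\int q^>h^>=\nu(q)+O_\prec(n^{-2/3}).$$
Since $P(g\varphi_j/h)=\int\bar g\varphi_j$, this proves (5.5). ∎

We apply the lemma three times, with $i\le s$ and $j\le N$. The choice $g=\Delta$ gives $\check\theta_i-\theta_i\prec n^{-1/2}$, so $\|\check F_{-j}-F_{-j}\|_\infty\prec n^{-1/2}$. The choice $g=\varphi_i$ gives $P_n(\varphi_i\varphi_j/\hat h)\prec n^{-1/2}$ for $i\ne j$. Hence replacing $\check F_{-j}$ by $F_{-j}$ changes $\hat\theta_j$ by only
$$\sum_{i\le s,\ i\ne j}(\check\theta_i-\theta_i)\,P_n(\varphi_i\varphi_j/\hat h)\prec n^{-1}.$$
The choice $g=\Delta-F_{-j}$ now gives the linearization
$$\hat\theta_j=\theta_j+\nu\Big(\frac{(\Delta-G)\varphi_j}{h}\Big)+O_\prec(n^{-2/3}),\qquad G:=\begin{cases}F_{-j},&\chi=0,\\ F,&\chi=1.\end{cases}\tag{5.10}$$

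Next fix a block $B=B_k$, $1\le k\le r_n$, of length $L$. On this block $G$ does not depend on $j$. Let $V_l\in\mathbb R^L$ be the vector $\big((\Delta_l-G(Z_l))\varphi_j(Z_l)/h(Z_l)\big)_{j\in B}$ minus its expectation. Define the vectors
$$\theta:=(\theta_j)_{j\in B},\qquad y:=(\hat\theta_j)_{j\in B},\qquad y_0:=\theta+\frac1n\sum_{l=1}^nV_l,$$
and the scalars
$$T:=|\theta|^2,\qquad v:=\frac{\mathbb E|V_1|^2}{n},\qquad m:=T+v,\qquad A:=L\widetilde\Theta_k,\qquad t:=\frac{10L}{sn}.$$
On $B$, the coefficient vector of the estimator (3.3) is $wy$, where $w:=\min(1,A/|y|^2)\,I(A>t)$. By (5.10),
$$|y-y_0|^2\prec Ln^{-4/3}\prec n^{-1}.\tag{5.11}$$

**Lemma 5.2.** *We have*
$$v=(1+O(s^{-1}))\,dL/n,\tag{5.12}$$
$$|y|^2-m\prec(m/n)^{1/2},\tag{5.13}$$
$$|A-T|\le t/4+\eta,\quad\text{where }0\le\eta\prec(m/n)^{1/2}.\tag{5.14}$$

**Proof of Lemma 5.2.** For $j\in B$ let $\sigma_j^2:=\int F(1-F)\varphi_j^2/h$. Since $\varphi_j^2=1+2^{-1/2}\varphi_{2j}$ and $\|F(1-F)/h\|_H\le C$, relation (5.2) gives $\sigma_j^2=d+O(s^{-1})$. Conditioning on $Z$ shows that, for either choice of $G$,
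$$\sigma_j^2\le\operatorname{Var}\frac{(\Delta-G)\varphi_j}{h}\le P\frac{(\Delta-G)^2\varphi_j^2}{h^2}=\sigma_j^2+\int\frac{(F-G)^2\varphi_j^2}{h}\le\sigma_j^2+\frac C{s^2}.\tag{$*$}$$
This proves (5.12). In particular, $L/n\le Cm$.

Put $x_l:=\theta+n^{-1}\sum_{i<l}V_i$, so that $x_1=\theta$ and $x_{n+1}=y_0$. Applying (5.3) to each coordinate gives $|x_l|^2\prec T+L/n\prec m$. Summing the increments $|x_{l+1}|^2-|x_l|^2$, we obtain
$$|y_0|^2-m=\frac1n\sum_{l=1}^nD_l,\qquad D_l:=2\langle x_l,V_l\rangle+\frac{|V_l|^2}{n}-v,$$
and the $D_l$ are martingale differences. We have $|V_l|^2\le CL$ and, for every fixed $a\in\mathbb R^L$,
$$\mathbb E\langle a,V_l\rangle^2\le C\Big\|\sum_{j\in B}a_j\varphi_j\Big\|^2=C|a|^2 .$$
Therefore $\mathbb E_{l-1}D_l^2\le C(|x_l|^2+L^2/n^2)\prec m$ and $D_l\prec(mL)^{1/2}$. It suffices to consider moments of order $p\ge3$, and for these (5.3) gives
$$\sum_lD_l\prec(nm)^{1/2}+n^{1/3}(mL)^{1/2}\prec(nm)^{1/2}.$$
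Also, by (5.11),
$$\big||y|^2-|y_0|^2\big|\le|y-y_0|\,(2|y_0|+|y-y_0|)\prec(m/n)^{1/2}.$$
These two bounds prove (5.13).

Separating the diagonal terms in $|y|^2=n^{-2}\sum_{l,l'}\sum_{j\in B}U_{lj}U_{l'j}$ gives
$$|y|^2=(1-n^{-1})A+\hat v,\qquad \hat v:=\frac1n\sum_{j\in B}P_n\frac{(\Delta-\check F_{-j})^2\varphi_j^2}{\hat h^2}.\tag{5.15}$$
In each summand replace $\check F_{-j}$ by $F_{-j}$, then $\hat h$ by $h$, then $P_n$ by $P$. By the sup-norm bounds above and (5.4), the summand changes by $O_\prec(n^{-1/6})$. Hence $(*)$ yields
$$|\hat v-v|\le\frac{CL}{s^2n}+O_\prec(Ln^{-7/6}).$$
The first term is at most $t/8$, and $Ln^{-7/6}\prec L^{1/2}/n\prec(m/n)^{1/2}$. By (5.15),
$$(1-n^{-1})(A-T)=(|y|^2-m)-(\hat v-v)+T/n.$$
Since $T\le\min(1,m)$, we have $T/n\le(m/n)^{1/2}$, and (5.14) follows. ∎

The risk of the linear oracle on the block is
$$R:=\min_\lambda\mathbb E|\lambda y_0-\theta|^2=\min_\lambda[\lambda^2v+(1-\lambda)^2T]=Tv/m,\tag{5.16}$$
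and the minimum is attained at $\mu:=T/m$.

**Lemma 5.3.** *We have*
$$\mathbb E|wy-\theta|^2\le(1+Cs^{-1/2})R+O_\prec(n^{-1}L^{-2}).\tag{5.17}$$

**Proof of Lemma 5.3.** By (5.12), $t/v\le C/s$.

*Case $T\le t/2$.* If $A\le t$, then $w=0$ and the loss is $T=(1+T/v)R\le(1+C/s)R$. If $A>t$, then (5.14) forces $\eta>t/4$. In the present case $m\le CL/n$, so Lemma 5.2 gives $|y|^2\prec L/n$ and $\eta/t\prec L^{-1/2}$. Consequently
$$|wy-\theta|^2I(A>t)\le2(|y|^2+T)(4\eta/t)^6\prec(L/n)L^{-3},$$
which proves (5.17).

*Case $T>t/2$.* Let $A_t:=A\,I(A>t)$ and $\varepsilon:=|A_t-T|+\big||y|^2-m\big|$. Since $|A_t-T|\le|A-T|+t$, Lemma 5.2 gives $\varepsilon\le2t+O_\prec((m/n)^{1/2})$.

For $y\ne0$ we have $w=\min(1,A_t/|y|^2)$. Both $w$ and $\mu$ lie in $[0,1]$, and $\mu m=T$. Hence
$$|w-\mu|\,|y|^2\le\big|A_t-\mu|y|^2\big|\le\varepsilon,$$
$$|w-\mu|\,m\le|w-\mu|\,|y|^2+\big||y|^2-m\big|\le2\varepsilon .$$
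Multiplying these inequalities gives $|wy-\mu y|^2\le2\varepsilon^2/m$, which is also true for $y=0$. Together with (5.11) this yields, for some constant $K$,
$$\mathbb E|wy-\mu y_0|^2\le Ct^2/m+Cs^K/n .$$

Here $t^2/m\le2(t/v)R\le CR/s$. Further, $R\ge\min(T,v)/2\ge t/4$. Thus $s^K/n\le R/s$ if $L\ge s^{K+2}$, while otherwise $s^K/n\prec n^{-1}L^{-2}$. We conclude that
$$\mathbb E|wy-\mu y_0|^2\le CR/s+O_\prec(n^{-1}L^{-2}).$$
Now (5.17) follows from $\mathbb E|\mu y_0-\theta|^2=R$ and
$$|wy-\theta|^2\le(1+s^{-1/2})|\mu y_0-\theta|^2+(1+s^{1/2})|wy-\mu y_0|^2.\qquad∎$$

**Proof of Theorems 3.1 and 3.2 and of Corollary 4.1.** Let $\beta\in\{0,1\}$ and $\kappa:=\alpha-\beta>0$. Denote the cosine coefficients of the cdf estimator by $\tilde\theta_j$. By Parseval's identity and (5.2), the MISE in question is
$$\mathcal R:=\sum_{j\ge0}(\pi j)^{2\beta}\,\mathbb E(\tilde\theta_j-\theta_j)^2,\qquad 0^0:=1 .$$

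For $j\le s$ we have $(\tilde\theta_j-\hat\theta_j)^2\le6s^2/n$, and $\hat\theta_j-\theta_j\prec n^{-1/2}$ by (5.10). These frequencies therefore contribute $O_\prec(n^{-1})$. The remainders in (5.17) contribute the same order in total, because $b_k\le sL_k$ and $r_n\prec1$. Writing $R_k$ for the oracle risk on $B_k$, we get
$$\mathcal R\le(1+o_n(1))\sum_{k=1}^{r_n}(\pi b_k)^{2\beta}R_k+\sum_{j>N}(\pi j)^{2\beta}\theta_j^2+O_\prec(n^{-1}).\tag{5.18}$$

Introduce Pinsker's weights
$$\lambda(x):=\max\big(0,\,1-(x/\omega)^\kappa\big),\qquad \omega^{2\alpha+1}:=\frac{\pi nQ(2\alpha+1)(\alpha+\beta+1)}{d\kappa}.$$
Since $1/C\le d\le C$, the cutoff $\omega$ is of exact order $n^{1/(2\alpha+1)}$, uniformly in $F$. In particular $\omega\le\pi N$, so for $j>N$,
$$(\pi j)^{2\beta}\theta_j^2\le\omega^{-2\kappa}(\pi j)^{2\alpha}\theta_j^2 .$$

Bound the minimum in (5.16) by its value at $\lambda(\pi b_k)$. The function $\lambda$ is nonincreasing and $1-\lambda(x)\le(x/\omega)^\kappa$. Thus (5.1) and (5.12) give
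$$(\pi b_k)^{2\beta}R_k\le(1+o_n(1))\sum_{j\in B_k}\Big[\frac dn(\pi j)^{2\beta}\lambda^2(\pi j)+\omega^{-2\kappa}(\pi j)^{2\alpha}\theta_j^2\Big].$$
Substituting in (5.18) and using (2.1), we find
$$\mathcal R\le(1+o_n(1))\Big[\frac dn\sum_{j\ge1}(\pi j)^{2\beta}\lambda^2(\pi j)+Q\omega^{-2\kappa}\Big]+O_\prec(n^{-1}).$$

The first term in the brackets is a Riemann sum. Up to a factor $1+o_n(1)$ it equals
$$\frac{d\,\omega^{2\beta+1}}{\pi n}\int_0^1x^{2\beta}(1-x^\kappa)^2dx=\frac{d\,\omega^{2\beta+1}}{\pi n}\cdot\frac{2\kappa^2}{(2\beta+1)(\alpha+\beta+1)(2\alpha+1)}=\frac{2\kappa}{2\beta+1}\,Q\omega^{-2\kappa}.$$
The term $O_\prec(n^{-1})$ is negligible because $2\kappa/(2\alpha+1)<1$. Therefore, by (2.2) and (2.3),
$$\mathcal R\le(1+o_n(1))\,\frac{2\alpha+1}{2\beta+1}\,Q\omega^{-2\kappa}=(1+o_n(1))\,[n\mathcal J(\alpha,Q,d,\beta)]^{-2\kappa/(2\alpha+1)},$$
uniformly over $\mathcal F(\alpha,Q)$. For $\beta=0$ this is Theorem 3.1 when $\chi=0$ and Theorem 3.2 when $\chi=1$. For $\beta=1$ it is Corollary 4.1. ∎

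## 6. Conclusion and further research

The estimator of [8] uses one sample for the monitoring density, the pilot, the Fourier coefficients and the shrinkage weights. The linearization (5.10) and two sup-norm bounds account for all the dependence caused by the first two of these. What remains is an oracle inequality for a mean of independent vectors.

The smoothness of $f^Z$ entered only through $\|(f^Z)'\|$. Hence the bounds hold uniformly over absolutely continuous monitoring densities with $f^Z\ge c_*$ and a common bound on the $L_2$ norm of the derivative.

We have not treated monitoring densities that approach zero, unbounded supports, or case II interval censoring. It would also be useful to know whether the same linearization shortens the theory of regression with a CSC response developed in [9].
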